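\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tangent Space Estimation Is Hardest at an Intermediate Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tangent spaces of a data manifold must often be recovered from samples that have been displaced in the normal directions by noise of unknown size and shape. We determine the minimax error of this problem as a function of the noise level $\eps$, up to at most logarithmic factors. The manifold has dimension $d$ and smoothness $s$, and the noise is bounded, symmetric, and possibly anisotropic and heteroskedastic. The error is not monotone in $\eps$. With $n$ samples, it increases until $\eps=n^{-1/(2s+d-2)}$ and then decreases. At a small fixed noise level it is $n^{-1/2}$ for curves and $n^{-(s-1)/(2s+d-4)}$ in higher dimensions. In particular, if only a bound on the reach is assumed and $d\ge2$, tangent spaces can be estimated under non-vanishing noise at the rate for noiseless data, up to logarithms. One estimator attains the whole curve. It selects the manifold about which the data look most symmetric, and it needs no neighborhood size and no knowledge of the noise level, the noise distribution or the sampling density.
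\end{abstract}

\maketitle

\section{Introduction}

Many methods for manifold learning, denoising and boundary detection start from an estimate of the tangent space at each data point. A common model for the data is $X=Y+Z$, where $Y$ lies on a $d$-dimensional submanifold $B\subset\R^p$ and the noise $Z$, of size $\eps$, is orthogonal to $B$ at $Y$. The usual estimator, local principal component analysis, needs a neighborhood that is large compared with the noise and small compared with the radius of curvature~\cite{KM}. Choosing it requires information about the noise that is rarely available.

To avoid this choice, Kohli, Robertson, Mishne and Cloninger~\cite{LEGO} proposed LEGO, which estimates tangent spaces from gradients of Laplacian eigenvectors (see also~\cite{KMM} on the spectrum of noisy data). They show that low-frequency eigenfunctions of a tube around $B$ have little energy in the normal directions when the tube is thin. They also ask how small an angle these gradients can achieve when the width of the tube is held fixed. Behind that question is a statistical one: \emph{how accurately can any method recover tangent spaces at a given noise level, and does it need to know the noise to do so?}

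Most existing answers require the noise to vanish. For manifolds of smoothness $s$ and centered noise, Aamari and Levrard~\cite{AL} obtain the error $\max\{h^{s-1},\eps/h\}$, where $h\asymp(\log n/n)^{1/d}$ and $\eps\le h/4$. They also show that $n^{-(s-1)/d}$ cannot be improved for noiseless data. For $s=2$ and sufficiently fast decay of $\eps$, Puchkin and Spokoiny~\cite{PS} estimate the manifold at the regression-type rate $(\eps^2\log n/n)^{2/(d+4)}$. The recent density-based tangent estimator of~\cite{CLY} is also analyzed in a small-noise limit.

At a fixed noise level, polynomial rates are known for particular distributions. For noise uniform on the normal balls, Genovese et al.~\cite{GPVW} give the Hausdorff bound $(\log n/n)^{2/(d+2)}$, whose counterpart for tangent spaces is $(\log n/n)^{1/(d+2)}$. For data uniform with respect to the volume of the tube, which is a slightly different model, Aizenbud and Sober~\cite{AS} estimate tangent spaces at the regression rate $n^{-(s-1)/(2s+d)}$, up to logarithmic factors.

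Orthogonal noise, however, also carries information about the tangent spaces. To see this heuristically, raise a bump of height $\gamma$ and width $h$ on a flat manifold. The noisy points are shifted, which changes their density by a relative amount $\gamma/\eps$. In addition, the normal fibers converge on one side of the bump and diverge on the other, which changes the density by a relative amount $\eps\gamma/h^2$. The second effect dominates when $h<\eps$, and it \emph{grows} with the noise. We show that it can be used in full even when the noise distribution is unknown and changes from point to point.

\subsection{Our contributions}
Let $\eps_*=n^{-1/(2s+d-2)}$ and define
\begin{equation}\label{eq:psi}
\psi_n(\eps)=\begin{cases}
(\eps^2/n)^{\frac{s-1}{2s+d}}, & \eps\le\eps_*,\\[2pt]
(n\eps^2)^{-\frac{s-1}{2s+d-4}}, & \eps\ge\eps_*,\ d\ge2,\\[2pt]
(n\eps)^{-1/2}, & \eps\ge\eps_*,\ d=1.
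\end{cases}
\end{equation}
This function increases up to the value $\eps_*^{s-1}$ at $\eps_*$ and decreases afterwards. We prove that it is the minimax rate, up to at most logarithmic factors, from the nearly noiseless level $n^{-s/d}$ to a constant $\eps_0>0$.

$\bullet$ Upper bound: A single estimator attains $\psi_n(\eps)$ at all of these noise levels (Theorem~\ref{thm:upper}). The sampling density need not be continuous. The noise may be anisotropic and heteroskedastic, and need not have a density or a sharp edge. At a fixed noise level the error is polynomially smaller than the regression rate. For $s=2$ it is $\max\{n^{-1/2},n^{-1/d}\}$ up to logarithms, which improves on $n^{-1/(d+2)}$ in every dimension (Corollary~\ref{cor:fixed}).

$\bullet$ Lower bound: No estimator does better than $\psi_n(\eps)$, even if the noise is isotropic with a known smooth profile (Theorem~\ref{thm:lower}). The two bounds agree up to constants except for logarithms at the ends of the range and, when $d=2$, on the decreasing branch.

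The results have three limitations. The estimator is defined by an optimization over manifolds, and we do not give an efficient algorithm for it. The constant $\eps_0$ is small and, like the other constants, may depend on the ambient dimension. Finally, orthogonality of the noise is essential: under ambient Gaussian noise of fixed variance, manifold estimation has logarithmic rates~\cite{GPVW2}. We also note that we address the statistical question above, and not the question of~\cite{LEGO} about the particular estimator built from eigenfunctions.

\subsection{Organization}
Section~\ref{sec:algo} describes the model and the estimator. Section~\ref{sec:upper} states the upper bound and the lemmas behind it, and Section~\ref{sec:lower} states the lower bound. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Tangent space estimation via multiscale symmetry of residuals}\label{sec:algo}

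Fix integers $1\le d<p$ and $s\ge2$, put $k=p-d$, and fix $\tau,R,\Lambda>0$. Let $\cM$ be the set of compact $d$-dimensional submanifolds $B$ without boundary of the closed ball $\Ball(0,R)\subset\R^p$ with the following two properties. The reach~\cite{Fed} of $B$ is at least $\tau$. For each $y\in B$, the manifold contains a graph
\[
\{y+x+u_y(x):x\in T_yB,\ |x|<\tau/8\},
\]
where $u_y$ takes values in the normal space $N_yB$, vanishes to first order at $0$, and satisfies $\|u_y\|_{W^{s,\infty}}\le\Lambda$. For $s=2$ and large $\Lambda$, the second property follows from the first. We write $P_y$ and $P_y^\perp$ for the orthogonal projections onto $T_yB$ and $N_yB$.

\begin{assumption}\label{ass:model}
Fix $q_0,\lambda,L>0$. The data $X_1,\dots,X_n$ are independent copies of $X=Y+Z$, $Z=\eps\xi$, where:
\begin{enumerate}
\item $Y$ has a density between $q_0$ and $1/q_0$ with respect to volume on some $B\in\cM$;
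\item given $Y=y$, the vector $\xi$ lies in the unit ball of $N_yB$, has the same law as $-\xi$, and satisfies $\E[\xi\xi^T\mid Y=y]\succeq\lambda P_y^\perp$;
\item the conditional law of $\xi$ is an $L$-Lipschitz function of $y$ in the $1$-Wasserstein distance.
\end{enumerate}
We denote the set of all such models by $\mathcal P(\eps)$.
\end{assumption}

This includes noise uniform on normal balls, as in~\cite{GPVW,LEGO}, and its heteroskedastic version with a varying radius, as in the experiments of~\cite{LEGO}. An estimator returns projections $\widehat P_1,\dots,\widehat P_n$, and its risk is
\[
\mathcal R(\widehat P)=\Big(\E\,\frac1n\sum_{i=1}^n\|\widehat P_i-P_{Y_i}\|_F^2\Big)^{1/2}.
\]
Each summand is twice the sum of the squared sines of the principal angles, so it is comparable to the discrepancy score of~\cite{LEGO}.

Consider a candidate $B'\in\cM$ whose largest residual $\rho=\rho(B')=\max_i\dist(X_i,B')$ is less than $\tau$. Let $\pi'$ be the nearest point projection onto $B'$, and split each observation as
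\[
Y_i'=\pi'(X_i),\qquad Z_i'=X_i-Y_i'.
\]
If $B'=B$, every odd moment of the residual vanishes conditionally on its foot point. We measure violations of this property at each spatial scale. Fix a smooth radial probability density $b$ on $\R^p$ that is positive exactly on $\{|z|<1/2\}$, and let $\cK=b*b$. Define
\begin{equation}\label{eq:S}
S_r(B')=\frac1n\sum_{i,j=1}^n\cK\Big(\frac{Y_i'-Y_j'}{r}\Big)\,\rho^2\sinh\Big(\frac{\ip{Z_i'}{Z_j'}}{\rho^2}\Big),
\qquad S(B')=\sup_{r\in\{1,\frac12,\frac14,\dots\}}S_r(B'),
\end{equation}
with $S_r=0$ if $\rho=0$. Writing $b_r=r^{-p}b(\cdot/r)$ and expanding the hyperbolic sine gives
\begin{equation}\label{eq:Sexp}
S_r(B')=\sum_{l\text{ odd}}\frac{nr^p}{l!\,\rho^{2l-2}}\int_{\R^p}\Big|\frac1n\sum_{i=1}^n b_r(Y_i'-z)\,(Z_i')^{\otimes l}\Big|^2dz .
\end{equation}
Thus $S_r$ is a weighted sum of squares of local odd moments.

\begin{algorithm}[h]
\caption{Tangent space estimation via symmetry of residuals.}\label{algo}
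\begin{algorithmic}[1]
\Require $X_1,\dots,X_n$, the class $\cM$, and a small constant $\rho_0>0$ depending only on $\cM$.
\State $\widehat B\leftarrow$ a minimizer of $S(B')$ over $\{B'\in\cM:\rho(B')\le\rho_0\}$
\For{$i=1,\dots,n$}
\State $\widehat P_i\leftarrow$ projection onto the tangent space of $\widehat B$ at the point nearest to $X_i$
\EndFor
\State \Return $\widehat P_1,\dots,\widehat P_n$
\end{algorithmic}
\end{algorithm}

When $\eps\le\rho_0$, the feasible set contains $B$. It is compact in the Hausdorff distance and $S$ is lower semicontinuous on it, so a minimizer exists and can be chosen measurably.

Several ingredients are classical. The term $l=1$ in Eq.~\ref{eq:Sexp} tests the self-consistency that defines principal curves and surfaces~\cite{HS}. Statistics of the form in Eq.~\ref{eq:S} are used to test conditional moment restrictions~\cite{Zheng}, and fitting by controlling residuals at all scales is familiar from regression~\cite{Nem,DK}.

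\subsection{Hyperparameter selection}
The algorithm uses the dimension and the regularity bounds that define $\cM$. It does not use $\eps$, $q_0$, $\lambda$ or $L$. The constant $\rho_0$ only excludes candidates that are far from the data, and it does not change with $n$ or $\eps$. No neighborhood size is needed, because $S_r(B)$ has the same order of magnitude at every scale $r$. The scale that balances bias and variance appears only in the proof.

\section{The estimation error decreases once the noise exceeds a critical level}\label{sec:upper}

We compare the true manifold $B$ with a candidate $B'$, and show that the residuals about both can look symmetric only if their tangent spaces are close.

\subsection{Preliminaries}
Constants $c,C>0$, and those implicit in $\cO(\cdot)$ and $\asymp$, depend only on $b$ and the fixed parameters of the model. Let $\cT^r(B)=\{z:\dist(z,B)\le r\}$, and let $\pi$ be the nearest point projection onto $B$.

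We use the following standard facts, which hold for some small $r_1>0$ uniformly over $B\in\cM$. For $y\in B$ and $r\le r_1$, the set $B\cap\Ball(y,r)$ has volume $\asymp r^d$. On $\cT^{2r_1}(B)$, Lebesgue measure is comparable to the product of the volume on $B$ and the Lebesgue measure on the fibers. On the same tube, the maps $\pi$ and $P_{\pi(\cdot)}$ are bounded in $W^{s-1,\infty}$, and
\begin{equation}\label{eq:proj}
\pi(z_1)-\pi(z)=P_{\pi(z)}(z_1-z)+\cO\big((\dist(z,B)+|z_1-z|)\,|z_1-z|\big).
\end{equation}
Indeed, in the graph coordinates at $\pi(z)$ the tube is parameterized by $(x,t)\mapsto(x-Du(x)^Tt,\ u(x)+t)$. This map is bounded in $W^{s-1,\infty}$ and is a small Lipschitz perturbation of the identity, and the facts follow by inverting it.

For a candidate $B'\in\cM$, let $\gamma=\max_{y\in B}\dist(y,B')$. When $\gamma\le r_1$, let $\Pi_y$ be the projection onto $T_{\pi'(y)}B'$ and define, for $y\in B$,
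\[
W(y)=y-\pi'(y),\qquad \Theta(y)=(I-\Pi_y)P_y,\qquad \theta=\|\Theta\|_F,\qquad G=|W|+\theta .
\]
Here $W$ is the error in position and $\theta=\|P_y-\Pi_y\|_F/\sqrt2$ is the error in the tangent space. We extend these functions to $\cT^{r_1}(B)$ by making them constant on the normal fibers. Then $W$ and $\Theta$ are bounded in $W^{s-1,\infty}$.

\subsection{Our results}
The first lemma shows how a wrong candidate splits an observation. Its foot point is displaced across the manifold by the error in position, and along the manifold by the noise times the error in the tangent space.

\begin{lemma}\label{lem:geom}
If $\rho_0$ is small enough and $\gamma,\eps\le3\rho_0$, then the following hold.
\begin{enumerate}
\item $G\le C\sqrt\gamma$, and $DW(z)=\Theta(z)+\cO\big(|W(z)|+\theta(z)\dist(z,B)\big)$ for almost every $z\in\cT^{r_1}(B)$.
\item For $y\in B$ and $Z\in N_yB$ with $|Z|\le\eps$,
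\[
\Delta:=y-\pi'(y+Z)=W(y)+\Theta(y)^TZ+\cO\big((\eps+\sqrt\gamma)\,\eps\,\theta(y)\big).
\]
The tangent projection of $B'$ at $\pi'(y+Z)$ is within $C\theta(y)$ of $P_y$.
\item For $f\ge0$ on $B$ and $r\le r_1$, the integral of $f\circ\pi$ over $\{z\in\cT^{r_1}(B):\dist(z,B\cup B')\le r\}$ is at most $Cr^k\int_Bf$.
\end{enumerate}
\end{lemma}

Suppose that we correlate an odd function $\chi$ of the rescaled residuals with the field $W$. By part (2), replacing $B$ with $B'$ changes each term of the correlation, to leading order, by
\begin{equation}\label{eq:T}
T=\ip{W}{D\chi(\xi)\,W}-\eps^2\ip{\Theta^T\xi}{\Theta^T\chi(\xi)} .
\end{equation}
For $\chi(\xi)=\xi$ the two terms have opposite signs and can cancel. This is the indefiniteness that makes principal curves saddle points of the mean squared distance~\cite{DS}. The next lemma provides a function for which both terms have positive mean.

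\begin{lemma}\label{lem:chi}
Under Assumption~\ref{ass:model}, there are odd polynomial maps $\chi_y:\R^p\to N_yB$, $y\in B$, of bounded degree and with bounded Lipschitz coefficients in $y$, such that $\chi_y=\chi_y\circ P_y^\perp$ and, for all $v\in\R^p$,
\[
\E\big[\ip{v}{D\chi_y(\xi)v}\mid Y=y\big]\ge|P_y^\perp v|^2,\qquad
\E\big[\ip{v}{\xi}\ip{v}{\chi_y(\xi)}\mid Y=y\big]\le-|P_y^\perp v|^2 .
\]
\end{lemma}

For a standard Gaussian vector on $N_yB$ the two expectations are equal by Stein's identity, so no such map exists. Boundedness of the noise therefore plays the role that non-Gaussianity plays in errors-in-variables regression~\cite{Rei}. The maps $\chi_y$ depend on the unknown noise, but the algorithm never needs them, since $S$ controls all odd moments at once. The following lemma shows that doing so at all scales costs only a constant.

\begin{lemma}\label{lem:null}
If $\eps\le\rho_0$, then $\E[S(B)^m]\le C_m\eps^{2m}$ for every $m\ge1$.
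\end{lemma}

We can now state the main result. Put $\ell_n(\eps)=1+\log(\eps/\eps_*)$ if $d=2$ and $\eps\ge\eps_*$, and $\ell_n(\eps)=1$ otherwise.

\begin{theorem}\label{thm:upper}
There are constants $\eps_0>0$, $n_0$ and $C$ such that, for all $n\ge n_0$ and all $\eps\in(0,\eps_0]$, the output of Algorithm~\ref{algo} satisfies
\[
\sup_{\mathcal P(\eps)}\mathcal R(\widehat P)\le C\,\ell_n(\eps)\,\psi_n(\eps)+C\Big(\frac{\log n}{n}\Big)^{\frac{s-1}{d}} .
\]
\end{theorem}

Holding $\eps$ fixed gives the following.

\begin{corollary}\label{cor:fixed}
For fixed $\eps\in(0,\eps_0]$, the risk of Algorithm~\ref{algo} is at most a constant depending on $\eps$ times
\[
\begin{cases}
n^{-1/2}, & d=1,\\
n^{-1/2}\log n, & d=2,\\
(\log n/n)^{1/d}, & d\ge3,\ s=2,\\
n^{-\frac{s-1}{2s+d-4}}, & d\ge3,\ s\ge3 .
\end{cases}
\]
\end{corollary}

These are the exponents that H\"utter and Rigollet~\cite{HR} found for estimating an optimal transport map of smoothness $s-1$. The agreement has an informal explanation. If a hypersurface is the graph of a function $u$ with small slope, then moving a distance $t$ along its normals transports the horizontal coordinate approximately by the gradient map $x\mapsto x-t\nabla u(x)$.

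\section{Optimality of the rate at every noise level}\label{sec:lower}

In this section we assume that the model is not degenerate: $\lambda<1/k$, and $R$, $\Lambda$, $L$ and $1/q_0$ are sufficiently large in terms of $p$, $s$ and $\tau$. We also decrease $\eps_0$ if necessary. The next lemma makes precise the two effects of a bump described in the introduction.

\begin{lemma}\label{lem:bumps}
Let $\eps,h\le\eps_0$ and $0<\gamma\le c\min\{h^s,\eps\}$. There are $m\ge ch^{-d}$ disjoint sets $C_j\subset\R^p$ and models in $\mathcal P(\eps)$, indexed by $\alpha\in\{0,1\}^m$, with the following properties. All have isotropic noise with the same profile. Let $p_\alpha$ be the density of $X$, and let $P^\alpha(z)$ be the tangent projection at the point of the manifold nearest to $z$. If $\alpha$ and $\alpha'$ differ exactly in the $j$th entry, then
\begin{align}
\int(\sqrt{p_\alpha}-\sqrt{p_{\alpha'}})^2&\le Ch^d\Big(\frac\gamma\eps+\frac{\eps\gamma}{h^2}\Big)^2,\label{eq:hell}\\
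\int_{C_j}\|P^\alpha-P^{\alpha'}\|_F^2\,\min\{p_\alpha,p_{\alpha'}\}&\ge ch^d\Big(\frac\gamma h\Big)^2.\label{eq:sep}
\end{align}
\end{lemma}

\begin{theorem}\label{thm:lower}
For $n\ge n_0$ and $n^{-s/d}\le\eps\le\eps_0$, every estimator satisfies
\[
\sup_{\mathcal P(\eps)}\mathcal R(\widehat P)\ge c\,\psi_n(\eps).
\]
\end{theorem}

Let $\mathcal R_n(\eps)=\inf_{\widehat P}\sup_{\mathcal P(\eps)}\mathcal R(\widehat P)$. Since $\psi_n(\eps)\ge n^{-(s-1)/d}$ on this range, Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows.

\begin{corollary}
For $n^{-s/d}\le\eps\le\eps_0$, the minimax risk $\mathcal R_n(\eps)$ equals $\psi_n(\eps)$ up to logarithmic factors. It equals $\psi_n(\eps)$ up to constants whenever $\ell_n(\eps)=1$ and $\psi_n(\eps)\ge(\log n/n)^{(s-1)/d}$. In particular,
\[
\sup_{0<\eps\le\eps_0}\mathcal R_n(\eps)\asymp\mathcal R_n(\eps_*)\asymp n^{-\frac{s-1}{2s+d-2}},
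\]
and $\mathcal R_n(\eps_0)/\mathcal R_n(\eps_*)$ tends to zero polynomially in $n$.
\end{corollary}

A decreasing risk is not paradoxical. The classes $\mathcal P(\eps)$ are not nested, and an observer cannot add orthogonal noise to the data without already knowing the tangent spaces.

\appendix

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
(1) For $y,y_1\in B$ we have $P_y^\perp(y_1-y)=\cO(|y_1-y|^2)$. Hence Eq.~\ref{eq:proj} for $B'$ gives
\[
W(y_1)-W(y)=\Theta(y)(y_1-y)+\cO\big((|W(y)|+|y_1-y|)\,|y_1-y|\big).
\]
The left side has norm at most $2\gamma$. Moving a distance $\sqrt\gamma$ from $y$ in each tangent direction (or letting $y_1\to y$ if $\gamma=0$) gives $\theta\le C\sqrt\gamma$. The formula for $DW$ follows by combining the display with Eq.~\ref{eq:proj} for $B$ and $\Theta(y)P_y=\Theta(y)$.

(2) The point $y+Z-\Pi_yZ=\pi'(y)+W(y)+(I-\Pi_y)Z$ lies on the normal fiber of $B'$ at $\pi'(y)$, so it projects to $\pi'(y)$. By Eq.~\ref{eq:proj} for $B'$,
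\[
\pi'(y+Z)-\pi'(y)=\Pi_yZ+\cO\big((\eps+\gamma)|\Pi_yZ|\big).
\]
Since $P_yZ=0$, we have $|\Pi_yZ|\le\sqrt2\,\eps\theta$ and $\Theta^TZ=-P_y\Pi_yZ=-\Pi_yZ+\cO(\eps\theta^2)$. This proves the expansion. The last claim holds because the tangent projection of $B'$ is Lipschitz.

(3) Let $z,z_1$ lie on the fiber of $\cT^{r_1}(B)$ over $y$. The tangent projection of $B'$ at $\pi'(z)$ is within $C(r_1+\sqrt\gamma)$ of $P_y$, and $P_y(z_1-z)=0$. For small $r_1$ and $\rho_0$, Eq.~\ref{eq:proj} therefore gives $|\pi'(z_1)-\pi'(z)|\le|z_1-z|/2$. If both points are within $r$ of $B'$, it follows that $|z_1-z|\le4r$. So the domain of integration meets each fiber in a set of measure at most $Cr^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
All expectations are conditional on $Y=y$. Let $M=(1+\lambda^{-1/2})/\lambda$ and choose an integer $N$ with $2N-1\ge k(M+1)$. For a unit vector $e\in N_yB$, put $\mu_y(e)=\E\ip e\xi^{2N}$. By Jensen's inequality, $\mu_y(e)\ge\lambda^N$. Define
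\[
\chi_y(\xi)=-MP_y^\perp\xi+\int\frac{\ip e\xi^{2N-1}}{\mu_y(e)}\,e\,de,
\]
where $de$ is the uniform probability measure on the unit sphere of $N_yB$.

Since $|\xi|\le1$, we have $\E\ip e\xi^{2N-2}\ge\mu_y(e)$. Therefore
\[
\E\ip v{D\chi_y(\xi)v}\ge\Big(\frac{2N-1}{k}-M\Big)|P_y^\perp v|^2\ge|P_y^\perp v|^2 .
\]
By H\"older's inequality, $\E|\ip e\xi|^{2N-1}/\mu_y(e)\le\mu_y(e)^{-1/(2N)}\le\lambda^{-1/2}$. Therefore
\[
\E\ip v\xi\ip v{\chi_y(\xi)}\le(-M\lambda+\lambda^{-1/2})|P_y^\perp v|^2=-|P_y^\perp v|^2 .
\]
Finally, $\mu_y(e)$ is Lipschitz in $(y,e)$ by Assumption~\ref{ass:model}(3), and the normal spheres at nearby points $y,y_1$ differ by a rotation within $C|y-y_1|$ of the identity. So the coefficients of $\chi_y$ are bounded and Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
For $B'=B$ we have $Y_i'=Y_i$ and $Z_i'=Z_i$. Multiplying the $Z_i$ by independent uniform signs $\varsigma_i$ changes neither their law nor $\rho$. It turns $S_r(B)$ into $\sum_{i,j}\varsigma_i\varsigma_ja_{ij}$, where $a_{ij}$ does not depend on the signs and
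\[
|a_{ij}|\le C\eps^2n^{-1}\mathbf 1\{|Y_i-Y_j|\le r\}.
\]
The diagonal contributes at most $C\eps^2$. Let $U_r$ be the off-diagonal sum. Bonami's inequality~\cite{Bon} states that a polynomial of degree two in independent signs satisfies $\|U\|_{L^{2m}}\le(2m-1)\|U\|_{L^2}$. Hence
\[
\E|U_r|^{2m}\le C_m\eps^{4m}\,\E\Big(n^{-2}\sum_{i\ne j}\mathbf 1\{|Y_i-Y_j|\le r\}\Big)^m\le C_m\eps^{4m}r^d,
\]
because the quantity in parentheses is at most $1$ and has mean at most $Cr^d$. Summing over dyadic $r$ gives $\E\sup_r|U_r|^{2m}\le C_m\eps^{4m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $B'=\widehat B$ and $\eps_0\le\rho_0$. Write $\E_n$ for the average over the sample and $\|\cdot\|$ for the $L^2$ norm under the law of $Y$. Put
\[
\omega=\|W\|,\qquad g=\|G\|,\qquad \Xi=\sqrt{S(B)}/\eps .
\]
By Lemma~\ref{lem:null}, all moments of $\Xi$ are bounded. By minimality, $S(B')\le\Xi^2\eps^2$. We use a small constant $\kappa\le1/2$ and a large constant $A$, both chosen in Step~5. Until that choice is made, and outside Step~4, the constants $c,C$ do not depend on $\kappa$, $A$ or $\eps_0$. All $o(1)$ terms are uniform over the model.

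Let $t_n=(C_\kappa\log n/n)^{1/d}$. Partition $B$ into the Voronoi cells $Q$ of a maximal $t_n/2$-separated set. Each cell has diameter at most $t_n$ and probability at least $ct_n^d$. Consider the event that $\Xi^2\le n^{1/(d+2)}$ and that
\begin{equation}\label{eq:cells}
\big|(\E_n-\E)[f\,\mathbf 1\{Y\in Q\}]\big|\le\kappa\,\PP(Y\in Q)
\end{equation}
for every cell $Q$, whenever $f$ is the constant $1$ or an entry of $D\chi_Y(\xi)$ or $\chi_Y(\xi)\xi^T$. These functions are bounded and do not depend on $B'$. For large $C_\kappa$, the inequalities of Bernstein and Markov show that the event fails with probability $\cO(n^{-2s})$. As the loss is bounded, this contributes a negligible amount to the risk, and we work on the event from now on.

Every cell contains a sample, so $\gamma\le\rho_0+\eps+t_n\le3\rho_0$ and Lemma~\ref{lem:geom} applies. For each sample point,
\begin{equation}\label{eq:Delta}
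Y'=Y-\Delta,\qquad Z'=Z+\Delta,\qquad \Delta=W(Y)+\cO(\eps\theta(Y)),\qquad|\Delta|\le\gamma+C\eps\sqrt\gamma .
\end{equation}

\smallskip\noindent\emph{Step 1: what the criterion controls.}
For odd $l$ and a field $V$ of $l$-tensors, define
\[
I_l(V)=\eps^{1-l}\,\E_n\big[\ip{V(Y')}{(Z')^{\otimes l}}-\ip{V(Y)}{Z^{\otimes l}}\big].
\]
Let $\mathcal N_r$ be the union of the balls of radius $r$ around the points $Y_i$ and $Y_i'$. Suppose that $l=1$ or $\gamma\le\eps$. In the latter case $\rho(B),\rho(B')\le2\eps$. Applying Eq.~\ref{eq:Sexp} and the Cauchy--Schwarz inequality to $B'$ and to $B$, we obtain, for dyadic $r$ and any tensor field $E$,
\begin{equation}\label{eq:dual}
|I_l(E*b_r)|\le C_l\,\Xi\eps\,(nr^p)^{-1/2}\,\|E\|_{L^2(\mathcal N_r)} .
\end{equation}

Choose a smooth $\tilde b$ supported in $\Ball(0,1/2)$ so that $\varphi=\tilde b*b$ has integral one and vanishing moments of orders $1,\dots,s-2$. This is possible because the conditions form a triangular system for the moments of $\tilde b$. The kernel $\Phi=\varphi*\varphi$ has the same two properties and is supported in $\Ball(0,2)$. We rescale these kernels in the same way as $b$.

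Let $U$ be a Lipschitz tensor field on $\cT^{r_1}(B)$ with $|U|\le C|W|$ and $|DU|\le CG$. We claim that, for dyadic $r\le r_1/10$,
\begin{equation}\label{eq:scales}
|I_l(U*\Phi_r)|\le\frac{C_l\,\Xi\eps\,\omega}{\sqrt{nr^d}},\qquad
|I_l(U*\Phi_{r/2}-U*\Phi_r)|\le\frac{C_l\,\Xi\eps\,r g}{\sqrt{nr^d}} .
\end{equation}
For the first bound, use Eq.~\ref{eq:dual} with $E=U*\varphi_r*\tilde b_r$. By Lemma~\ref{lem:geom}(3),
\[
\|E\|^2_{L^2(\mathcal N_r)}\le C\int_{\mathcal N_{3r}}|W|^2\le Cr^k\omega^2.
\]
For the second, write $\Phi_{r/2}-\Phi_r=(\varphi_{r/2}-\varphi_r)*(\varphi_{r/2}+\varphi_r)$. Use Eq.~\ref{eq:dual} at the scales $r'\in\{r/2,r\}$ with $E=U*(\varphi_{r/2}-\varphi_r)*\tilde b_{r'}$. The kernel in $E$ has integral zero, so Poincar\'e's inequality bounds $|E(z)|$ by $Cr$ times the average of $G$ over $\Ball(z,2r)$. Hence $\|E\|^2_{L^2(\mathcal N_r)}\le Cr^{k+2}g^2$, and the claim follows.

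\smallskip\noindent\emph{Step 2: a uniform bound.}
We show that
\begin{equation}\label{eq:gamma}
\gamma\le C\Big(\eps^2+t_n^2+(\Xi^2\eps^2/n)^{1/(d+2)}\Big).
\end{equation}
We may assume $\gamma>0$. Choose $y_0\in B$ with $|W(y_0)|=\gamma$, and let $e=W(y_0)/\gamma$. Since $|DW|\le C\sqrt\gamma$, there is a dyadic $r\asymp\sqrt\gamma$ such that $\ip eW\ge\gamma/2$ on $\Ball(y_0,2r)$. If $r<8t_n$ we are done. Otherwise, Eq.~\ref{eq:cells} shows that the balls of radii $r/4$ and $2r$ around $y_0$ each contain a fraction $\asymp r^d$ of the $Y_i$. By Eq.~\ref{eq:Delta}, we also have $|\Delta|\le r/4$ if $\rho_0$ is small enough, depending only on $\cM$.

Let $V(z)=\cK((z-y_0)/r)\,e$. Then $V=E*b_r$ with $E(z)=b((z-y_0)/r)\,e$, so $|I_1(V)|\le C\Xi\eps/\sqrt n$ by Eq.~\ref{eq:dual}. The summand of $I_1(V)$ is
\begin{equation}\label{eq:linear}
\ip{V(Y')}{\Delta}+\ip{V(Y')-V(Y)}{Z}.
\end{equation}
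It vanishes unless $|Y-y_0|\le2r$. In that case, by Eq.~\ref{eq:Delta}, it is at least
\[
\frac\gamma2\,\cK\Big(\frac{Y'-y_0}r\Big)-C\eps(\sqrt\gamma+\eps).
\]
The kernel is nonnegative, and is at least $c$ when $|Y-y_0|\le r/4$. Averaging and dividing by $r^d$ gives
\[
\gamma\le C\eps(\sqrt\gamma+\eps)+C\,\Xi\eps\,n^{-1/2}\gamma^{-d/2},
\]
which implies Eq.~\ref{eq:gamma}.

\smallskip\noindent\emph{Step 3: local estimates.}
Let $h\ge t_n/\kappa$ be a small dyadic number, and define
\[
G_h(y)=h^{s-1}+\Big(h^{-d}\int_{B\cap\Ball(y,h)}G^2\Big)^{1/2},\qquad y\in B .
\]
In graph coordinates on a ball of radius $\cO(h)$, the pair $(W,\Theta)$ is a polynomial of degree at most $s-2$ plus a remainder of size $\cO(h^{s-1})$ with Lipschitz constant $\cO(h^{s-2})$. By the equivalence of norms on polynomials,
\begin{equation}\label{eq:local}
G+h\operatorname{Lip}(\Theta)\le CG_h(y)\quad\text{on }B\cap\Ball(y,10h).
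\end{equation}
In particular, $G_h$ varies by at most a constant factor on each cell. Fubini's theorem and Eq.~\ref{eq:cells} then give
\begin{equation}\label{eq:Gh}
\E_nG_h(Y)^2\le C\|G_h\|^2\le C(g+h^{s-1})^2 .
\end{equation}
By Lemma~\ref{lem:geom}(2), the loss is at most $C(g+h^{s-1})^2$. It therefore suffices to bound $g$.

For a sample point, let $\Omega$ be the $2h$-neighborhood of the segment $[Y,Y']$. The function $G$ is Lipschitz and $|\Delta|\le CG_h(Y)$. So Eq.~\ref{eq:local} and Lemma~\ref{lem:geom}(1) give
\begin{equation}\label{eq:Omega}
G+|DW|\le CG_h(Y),\qquad |W-W(Y)|\le C(h+|\Delta|)\,G_h(Y)\qquad\text{on }\Omega .
\end{equation}

We also need the interpolation inequality
\begin{equation}\label{eq:interp}
g\le C(\omega/r+r^{s-1}),\qquad 0<r\le c .
\end{equation}
To prove it, note that $\Theta=\Theta*\Phi_r+\cO(r^{s-1})$. By Lemma~\ref{lem:geom}(1), at $y\in B$ the fields $\Theta*\Phi_r$ and $D(W*\Phi_r)$ differ by at most a constant times the average of $|W|+r\theta$ over $\Ball(y,2r)$. Moreover, $|D(W*\Phi_r)|$ is at most $C/r$ times the average of $|W|$ over that ball. Taking $L^2$ norms on $B$, with the help of Lemma~\ref{lem:geom}(3), gives $\|\theta\|\le C(\omega/r+r\|\theta\|+r^{s-1})$. The middle term is absorbed for small $r$.

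\smallskip\noindent\emph{Step 4: the case $\eps\le A\eps_*$.}
In this step constants may depend on $A$. Let $h$ be the smallest dyadic number that is at least
\[
\max\{(\eps^2/n)^{1/(2s+d)},\ t_n/\kappa\}.
\]
Then $\eps\le Ch$ and $\eps(nh^d)^{-1/2}\le h^s$. Also $h=o(1)$ and, by Eq.~\ref{eq:gamma}, $\gamma=o(1)$. Hence $\sup G_h=o(1)$.

Let $V=W*\Phi_h$. By Eq.~\ref{eq:Delta} and Eq.~\ref{eq:Omega}, the summand in Eq.~\ref{eq:linear} is
\[
\ip W\Delta+\cO\big((h+|\Delta|)\,G_h|\Delta|\big)\ge\tfrac12|W|^2-Ch^2G_h^2,
\]
with $W$ and $G_h$ evaluated at $Y$. The oscillation of $W$ on a cell is at most $ChG_h$. Averaging, and using Eq.~\ref{eq:cells}, \ref{eq:Gh} and~\ref{eq:scales}, we obtain
\[
c\,\omega^2-Ch^2(g+h^{s-1})^2\le I_1(V)\le C\,\Xi h^s\omega .
\]
Thus $\omega\le C(1+\Xi)h^s+Chg$. Inserting this in Eq.~\ref{eq:interp}, with $r$ a sufficiently large multiple of $h$, gives $g\le C(1+\Xi)h^{s-1}$. This proves the theorem in the present case, since $(\eps^2/n)^{(s-1)/(2s+d)}\le C\psi_n(\eps)$ for $\eps\le A\eps_*$.

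\smallskip\noindent\emph{Step 5: the case $A\eps_*<\eps\le\eps_0$.}
Let $h$ be the smallest dyadic number that is at least
\[
\max\{h_0,\ t_n/\kappa\},\qquad h_0=(n\eps^2)^{-1/(2s+d-4)},
\]
and put $\eta=\eps+\sqrt\gamma+\gamma/\eps+h/\eps+\kappa$. We have $h_0/\eps\le\eps_*/\eps\le1/A$. Since $\eps\ge n^{-1/(d+2)}$, we also have $t_n/\eps=o(1)$ and $\Xi^2/(n\eps^d)=o(1)$. Eq.~\ref{eq:gamma} then gives $\gamma/\eps\le C\eps+o(1)$. Consequently,
\begin{equation}\label{eq:eta}
\eta\le C(\eps_0+1/A+\kappa)+o(1),
\end{equation}
and we may assume $\eta\le1$. In particular $\gamma\le\eps$ and $h\le\eps$.

With $\chi_y$ from Lemma~\ref{lem:chi}, define
\[
F_0(z,\zeta)=\ip{W(z)}{\chi_{\pi(z)}(\zeta)}=\sum_l\ip{U_l(z)}{\zeta^{\otimes l}},\qquad F(\cdot,\zeta)=F_0(\cdot,\zeta)*\Phi_h .
\]
The sum runs over boundedly many odd $l$, and $|U_l|\le C|W|$, $|DU_l|\le CG$. We bound
\[
I=\eps\,\E_n\big[F(Y',Z'/\eps)-F(Y,\xi)\big]=\sum_lI_l(U_l*\Phi_h)
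\]
from both sides in terms of $\mathcal E=\omega+\eps g$.

For the upper bound, telescope $\Phi_h$ from the largest dyadic scale not exceeding $\eps$. Eq.~\ref{eq:scales} gives
\begin{equation}\label{eq:Iupper}
I\le C\,\Xi\,n^{-1/2}\,\Sigma\,\mathcal E,\qquad \Sigma=\sum_{r\text{ dyadic},\ h\le r\le\eps}r^{1-d/2}.
\end{equation}

For the lower bound, put $H=|W|+\eps G_h$ and fix a sample point. Fields written without an argument are evaluated at $Y$. We have
\[
G_h\le C\eta,\qquad|\Delta|\le CH,\qquad|\Delta|\le C\eta\eps .
\]
By Eq.~\ref{eq:Omega} and Lemma~\ref{lem:geom}(1), for $z\in\Omega$,
\[
W(z)=W+\cO(\eta H),\qquad DW(z)=\Theta(z)+\cO(H),\qquad \|\Theta(z)\|_F\le CG_h .
\]
The coefficients of $\chi_{\pi(z)}-\chi_Y$ are $\cO(\eta)$ on $\Omega$. Hence, for $z\in\Omega$ and $|\zeta-\xi|\le C\eta$,
\begin{align*}
\partial_\zeta F_0(z,\zeta)\Delta&=\ip W{D\chi_Y(\xi)\Delta}+\cO(\eta H^2),\\
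\eps\,\partial_zF_0(z,\zeta)\Delta&=\eps\ip{\Theta(z)\Delta}{\chi_Y(\xi)}+\cO\big(\eps H(H+\eta G_h)\big).
\end{align*}
The last error is also $\cO(\eta H^2)$. We convolve both identities with $\Phi_h$. For $z$ on the segment $[Y,Y']$,
\[
(\Theta*\Phi_h)(z)=\Theta(z)+\cO(h^{s-1})=\Theta+\cO(H+h^{s-1}).
\]
Integrating the derivative of $\eps F$ along $t\mapsto(Y-t\Delta,\ \xi+t\Delta/\eps)$, $t\in[0,1]$, we find that the summand of $I$ is
\[
\ip W{D\chi_Y(\xi)\Delta}-\eps\ip{\Theta\Delta}{\chi_Y(\xi)}+\cO(\eta H^2+\eps h^{s-1}H).
\]
Now substitute $\Delta=W+\eps\Theta^T\xi+\cO(\eta H)$ from Lemma~\ref{lem:geom}(2). One cross term vanishes, because $\Theta^T\xi\in T_YB$ and $\chi_Y=\chi_Y\circ P_Y^\perp$. The other is $\cO(\eta H^2)$, because $\Pi_YW=0$ implies $|\Theta W|\le C\theta^2|W|$. The summand is therefore
\begin{equation}\label{eq:summand}
T+\cO(\eta H^2+\eps h^{s-1}H),
\end{equation}
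where $T$ is given by Eq.~\ref{eq:T} with $\chi=\chi_Y$.

Apply Lemma~\ref{lem:chi} to $W$ and to the columns of $\Theta$. These vectors are annihilated by $\Pi_y$, which is within $C\eta$ of $P_y$. With $B'$ held fixed, we obtain
\[
\E\,T\ge\E\big[|P_Y^\perp W|^2+\eps^2\|P_Y^\perp\Theta\|_F^2\big]\ge c\,\mathcal E^2
\]
once $\eta$ is small. To pass to the sample average, write
\[
T=\ip{D\chi_Y(\xi)}{WW^T}-\eps^2\ip{\chi_Y(\xi)\xi^T}{\Theta\Theta^T}.
\]
A cell has diameter at most $\kappa h\le\kappa\eps$. By Eq.~\ref{eq:local} and $|DW|\le CG$, both $W$ and $\eps\Theta$ oscillate by at most $C\kappa H$ on it, and $H$ varies by at most a constant factor. Freezing $W$ and $\Theta$ on each cell and applying Eq.~\ref{eq:cells} gives
\[
|\E_nT-\E\,T|\le C\kappa\|H\|^2,\qquad \E_nH^2\le C\|H\|^2\le C(\mathcal E+\eps h^{s-1})^2 .
\]
These estimates are deterministic consequences of Eq.~\ref{eq:cells}, so they apply to the data-dependent $B'$. Together with Eq.~\ref{eq:summand}, they yield
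\[
I\ge c\,\mathcal E^2-C\eta(\mathcal E+\eps h^{s-1})^2-C\eps h^{s-1}(\mathcal E+\eps h^{s-1}).
\]

Using Eq.~\ref{eq:eta}, we now fix $\kappa$, $1/A$ and $\eps_0$ so small that $I\ge c\,\mathcal E^2-C\eps^2h^{2s-2}$ for large $n$. Comparing with Eq.~\ref{eq:Iupper},
\[
g\le\frac{\mathcal E}\eps\le C\Big(\frac{\Xi\,\Sigma}{\eps\sqrt n}+h^{s-1}\Big).
\]
The sum $\Sigma$ is at most $C\eps^{1/2}$ if $d=1$, at most $C\ell_n(\eps)$ if $d=2$, and at most $Ch_0^{1-d/2}$ if $d\ge3$. Since $h_0^{s-1}=h_0^{1-d/2}/(\eps\sqrt n)$ and $h_0\le\eps$, in all three cases
\[
g+h^{s-1}\le C(1+\Xi)\,\ell_n(\eps)\,\psi_n(\eps)+Ct_n^{s-1}.
\]
Squaring and taking expectations completes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:bumps}]
Fix a smooth closed $d$-manifold $B_0$ of reach at least $2\tau$ that contains the flat disc $\{(x,0)\in\R^d\times\R^k:|x|\le\tau\}$. Choose $3h$-separated points $z_j=(x_j,0)$, $j\le m$, with $|x_j|\le\tau/2$ and $m\ge ch^{-d}$. Let $\beta$ be a nonzero smooth radial function supported in the unit ball of $\R^p$, with $0\le\beta\le1$, and let $e$ be a unit vector normal to the disc. Let $B_\alpha$ be the image of $B_0$ under
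\[
z\mapsto z+\gamma\sum_{j=1}^m\alpha_j\,\beta\Big(\frac{z-z_j}h\Big)e .
\]
This map is within $C\gamma/h^s$ of the identity in $C^s$. The reach is stable under diffeomorphisms that are $C^2$-close to the identity~\cite[Theorem~4.19]{Fed}. Hence $B_\alpha\in\cM$ when $\gamma/h^s$ is small and $R,\Lambda$ are large.

Let $Y$ be the image of a uniform point of $B_0$, and put $q=1/\mathrm{vol}(B_0)$. Let $\xi$ have a radial density $f(|\cdot|)$ on $N_YB_\alpha$ that is supported in the unit ball, has a smooth square root, and has covariance at least $\lambda P_Y^\perp$. Such a density exists because $\lambda<1/k$. For large $L$ and $1/q_0$, Assumption~\ref{ass:model} holds.

Let $C_j=\{(x,\zeta):|x-x_j|<h,\ |\zeta|\le2\eps\}$. If $\alpha_j=1$, then near $z_j$ the manifold is the graph of $ue$, where $|\nabla u|\le C\gamma/h$ and $|D^2u|\le C\gamma/h^2$. A normal displacement changes the first coordinate by the map
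\[
x\mapsto x-t\,\nabla u(x)\big/\sqrt{1+|\nabla u(x)|^2},\qquad|t|\le\eps.
\]
This is a diffeomorphism equal to the identity outside the disc $|x-x_j|<h$, so it preserves that disc. Hence the fibers over the $j$th bump stay in $C_j$. No other fibers enter $C_j$, and $p_\alpha=p_{\alpha'}$ outside it.

Suppose $\alpha_j=1$ and $\alpha'_j=0$. At $z=(x,\zeta)\in C_j$ we have $p_{\alpha'}(z)=q\,\eps^{-k}f(|\zeta|/\eps)$. The density of $Y$ on the bump is $q(1+\cO(\gamma^2/h^2))$, and the Jacobian of the normal map is $1+\cO(\eps\gamma/h^2)$. Since $\gamma\le\eps$,
\[
p_\alpha(z)=q\,\eps^{-k}f\big(\dist(z,B_\alpha)/\eps\big)\big(1+\cO(\eps\gamma/h^2)\big).
\]
Moreover, $\dist(z,B_\alpha)$ differs from $|\zeta|=\dist(z,B_0)$ by at most $\gamma$. Therefore
\[
|\sqrt{p_\alpha}-\sqrt{p_{\alpha'}}|\le C\eps^{-k/2}\Big(\frac\gamma\eps+\frac{\eps\gamma}{h^2}\Big)\quad\text{on }C_j.
\]
As $C_j$ has volume at most $Ch^d\eps^k$, Eq.~\ref{eq:hell} follows.

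For Eq.~\ref{eq:sep}, consider the points $z\in C_j$ for which $f(\dist(z,B_\alpha)/\eps)\ge c$ and whose foot point on $B_\alpha$ has $|\nabla u|\ge c\gamma/h$. They have $p_\alpha$-probability at least $ch^d$. At these points $\|P^\alpha-P^{\alpha'}\|_F\ge c\gamma/h$, and $p_{\alpha'}\ge cp_\alpha$ when $\gamma/\eps$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Assouad's method~\cite{Tsy}, treating separately the observation at which the loss is evaluated, as in~\cite{AL}. Suppose that $h$ and $\gamma$ are admissible in Lemma~\ref{lem:bumps} and that
\begin{equation}\label{eq:indist}
nh^d\gamma^2\big(\eps^{-1}+\eps h^{-2}\big)^2\le c .
\end{equation}
Let $\alpha,\alpha'$ differ exactly in the $j$th entry. By Eq.~\ref{eq:hell}, their $(n-1)$-fold product measures are within total variation distance $1/2$. Fix $i$. For any $\widehat P_i$,
\[
\|\widehat P_i-P^\alpha(X_i)\|_F^2+\|\widehat P_i-P^{\alpha'}(X_i)\|_F^2\ge\tfrac12\|P^\alpha(X_i)-P^{\alpha'}(X_i)\|_F^2 .
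\]
Integrate $X_i$ over $C_j$ against $\min\{p_\alpha,p_{\alpha'}\}$, and integrate the other observations against the minimum of the two product densities. By Eq.~\ref{eq:sep},
\[
\sum_{\alpha''\in\{\alpha,\alpha'\}}\E_{\alpha''}\big[\|\widehat P_i-P_{Y_i}\|_F^2\,\mathbf 1\{X_i\in C_j\}\big]\ge ch^d(\gamma/h)^2 .
\]
Summing over $j$ and averaging over $\alpha$ and $i$ gives $\sup_{\mathcal P(\eps)}\mathcal R(\widehat P)\ge c\gamma/h$.

It remains to choose $h$ and $\gamma$. Let $c_1$ be a small constant.
\begin{itemize}
\item If $n^{-s/d}\le\eps\le\eps_*$, take $h=(\eps^2/n)^{1/(2s+d)}$ and $\gamma=c_1h^s$. Then $h^s\le\eps\le h\le\eps_*$.
\item If $\eps\ge\eps_*$ and $d\ge2$, take $h=(n\eps^2)^{-1/(2s+d-4)}$ and $\gamma=c_1h^s$. Then $h\le\eps$.
\item If $\eps\ge\eps_*$ and $d=1$, take $h=\eps$ and $\gamma=c_1(\eps/n)^{1/2}$. Then $\gamma\le c_1\eps^s$.
\end{itemize}
In each case the pair is admissible, the left side of Eq.~\ref{eq:indist} is at most $4c_1^2$, and $\gamma/h=c_1\psi_n(\eps)$.
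\end{proof}

\end{document}
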